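# Small Minimum s–t Cuts in Undirected Graphs Are Easy to Maintain and to Find in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

Let G be an undirected graph with n vertices and m unit-capacity edges. For any given k, we describe a data structure that supports edge insertions and deletions and reports the exact maximum flow value between any two vertices, whenever that value is at most k. Each operation takes k⁵n^{o(1)} amortized time. This is subpolynomial for every k = n^{o(1)}, where the best previous structure required k = (log n)^{o(1)}. A polynomial dependence on k is necessary under the online matrix-vector conjecture. The same technique finds an exact minimum s–t cut of value v in polylogarithmic depth and Õ(m + nv^{O(1)}) work. Both algorithms are Monte Carlo. They return flow values and cuts, but not flow paths.

## 1 Introduction

We study maximum flows of small value in undirected graphs. Karger and Levine [13] gave evidence that this problem is easier than directed flow and bipartite matching. They showed that an acyclic flow of value v occupies O(n√v) edges, and that a dynamic spanning forest can stand in for all the others. Later they reached Õ(m + nv) time [14]. For static sequential computation the advantage has since largely disappeared, because directed flow takes almost linear time [3].

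In the dynamic and parallel settings, directed graphs are difficult even when v = 1. Dynamic s–t reachability needs n^{1−o(1)} time per operation under the online matrix-vector (OMv) conjecture [10]. Reachability also has no known parallel algorithm with near-linear work and polylogarithmic depth. Undirected connectivity is easy in both settings, so it is natural to ask how large v can be before this advantage is lost.

Progress on the dynamic question has been slow (Table 1). Jin and Sun [12] obtained subpolynomial time for flow values up to k = (log n)^{o(1)}. Their method, like the offline method of Chalermsook et al. [2], is at least exponential in k. Liu [18] gave static sparsifiers with polynomial dependence on k, but no way to maintain them under updates. For general k, the earlier bounds known to us are at least linear in n.

| Source | Year | Time per operation | Flow values | Any pair? | Deterministic? |
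|---|---|---|---|---|---|
| One augmentation per update | | O(m) | all | | ✓ |
| Eppstein et al. [7] | 1997 | O(n^{2/3}) | ≤ 3 | ✓ | ✓ |
| Augmentation as in [13] | 1998 | Õ(n√v) | all | | ✓ |
| Holm et al. [11] | 2001 | polylog n | ≤ 2 | ✓ | ✓ |
| Jin–Sun [12] | 2021 | n^{o(1)} | (log n)^{o(1)} | ✓ | ✓ |
| Kenneth-Mordoch–Krauthgamer [15] | 2025 | n^{3/2+o(1)} | all (simple graphs) | ✓ | ✓ |
| this paper | | k⁵n^{o(1)} | ≤ k, for any k | ✓ | |

*Table 1: Exact flow values in fully dynamic undirected unit-capacity graphs.*

Our main result makes the dependence on k polynomial.

**Theorem 1.1** *For every k there is a randomized data structure for an initially edgeless, n-vertex, undirected, unit-capacity graph, with the following operations.*

- *Insert or delete an edge, in k⁵n^{o(1)} amortized time.*
- *Given s and t with maximum flow value v, return min{v, k}, in k⁵n^{o(1)} time.*
- *If v < k, list the edges of a minimum s–t cut, in k⁶n^{o(1)} amortized time.*

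*Over polynomially many operations, all answers are correct with high probability, even against an adaptive adversary.*

In the parallel setting, polylogarithmic depth is available through matching [21], at a large polynomial cost in work. The work-efficient methods have depth polynomial in v. This holds for augmenting paths [16], and for approximate flow [1] run with error below 1/v. We move the dependence on v from the depth into an additive term of the work.

**Theorem 1.2** *In an undirected unit-capacity graph, a minimum s–t cut of value v ≥ 1 can be found with high probability in polylog n depth and Õ(m + nv^{O(1)}) work.*

Both algorithms start from a hierarchy of clusters that approximates all cuts within a large factor Q, and make it exact for small cuts. Each cluster with a small boundary stores a matrix describing which flows can pass through it. The obstacle is that such a cluster may have a huge interior, which we cannot afford to read.

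We therefore attach a random 1/(2Qk) fraction of the interior edges to an artificial center. Any given cut of fewer than k edges is likely to survive this. An augmenting path search from the boundary now reaches the center quickly. After a few searches it isolates O(Q²k²) edges, and all the others can be contracted into the center.

Several ingredients are borrowed. The hierarchies come from Goranci, Räcke, Saranurak and Tan [9] and from Agarwal et al. [1]. Ending an augmenting path at a random edge is the idea behind the local cut algorithm of Forster et al. [8]. Random contraction in graphs whose small cuts are unbalanced appears in Chitnis et al. [5]. Describing linkages by a matrix goes back to Mason [20], and was used for connectivity in [4] and for compression in [17]. Our contribution is to compute such matrices locally, with no error or size accumulating over the levels of the hierarchy.

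Section 2 fixes notation. Section 3 proves two structure theorems and shows how to summarize one cluster. Section 4 gives the dynamic algorithm and Section 5 the parallel one. Section 6 treats capacities, and Section 7 lists open problems.

## 2 Notation and definitions

Graphs are undirected and may have parallel edges. Capacities are 1 until Section 6. We assume that m and k are polynomial in n.

| Symbol | Meaning |
|---|---|
| V | the vertex set of G |
| v | the maximum s–t flow value |
| ∂X | the edges with exactly one endpoint in X |
| h, Q | the height and quality of the hierarchy |
| B | the threshold Qk |
| ω | the matrix multiplication exponent; we use only ω < 2.5 |

**Definition 2.1** *A* network *is a graph with a set of* terminals, *each of degree one and adjacent to a non-terminal. An integer vector x on the terminals is* routable *if some feasible flow injects x(e) units at each terminal e and is conserved elsewhere. Two networks with the same terminals are* equivalent *if every bipartition of the terminals has the same minimum cut value in both.*

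By the max-flow min-cut theorem, equivalent networks have the same routable vectors. If a network is attached to the rest of a larger one only at its terminals, then replacing it by an equivalent network preserves the larger one up to equivalence. This remains true when some of the attaching terminals are identified with each other.

**Definition 2.2** *A* hierarchy *is a rooted tree whose leaves are the vertices of G. Its nodes, called* clusters, *are identified with their sets of leaves. It has* quality *Q if for every S ⊆ V there is a labeling ℓ of the clusters by 0 and 1 that equals the indicator of S on the leaves and satisfies*

$$\sum_{X:\ \ell(X)\ne \ell(\mathrm{parent}(X))} |\partial X| \;\le\; Q\,|\partial S|. \tag{1}$$

Give the tree edge above X capacity |∂X|. Quality Q is equivalent to the more familiar condition that every single-commodity demand routable in the tree is routable in G with congestion Q. In one direction, a maximum tree flow from S to V∖S has value at most Q|∂S|, so a minimum tree cut gives the labeling. In the other, a demand d routable in the tree has

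$$|d(S)| = \Big|\sum_X \big(\ell(X)-\ell(\mathrm{parent}(X))\big)\,d(X)\Big| \le Q|\partial S|,$$

which is the cut condition for congestion Q. By enlarging Q, we assume that it is an integer with Q ≥ max{h, log n}.

## 3 Summarizing a cluster quickly

Fix a hierarchy and let B = Qk. A cluster X is *small* if |∂X| ≤ B, and *large* otherwise. The root is small.

The *pieces* of a small cluster X are its maximal small proper descendants. Its *core* consists of the vertices of X that lie in no piece. Thus each vertex is in the core of exactly one small cluster. An edge is *owned* by the lowest small cluster containing both of its endpoints.

*Mark* each edge independently with probability 1/(2B). An edge owned by X is *anchored* if it is marked or has an endpoint in the core of X. We modify G as follows.

1. Subdivide each edge e into two half-edges by a *midpoint*, also called e.
2. If a pair s, t is being queried, attach k pendant terminals to s and k to t. These play no part in deciding which clusters are small.
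3. For each small X, create a *center* z_X. Identify it with all core vertices of X and with the midpoints of all anchored edges owned by X. Discard loops.

Let G_X be the network formed by the half-edges and pendant edges at the vertices of X. Its terminal set T_X consists of the pendant terminals attached to X and the midpoints of ∂X, the latter kept as distinct vertices. Hence |T_X| ≤ 3B.

The network G_X consists of the networks G_Y of its pieces, glued together, and some edges joining a terminal directly to z_X. We call the terminals of the pieces *ports*. Each port either belongs to T_X or is an edge owned by X.

### 3.1 Structure theorems

#### 3.1.1 Anchoring preserves a small cut

**Theorem 3.1** *In G_V, the maximum flow from the terminals at s to the terminals at t is always at least min{v, k}. It equals min{v, k} with probability at least 1/2.*

**Proof.** The flow value is min{v, k} before step 3. Identifying vertices cannot lower it, and it never exceeds k. So assume v < k.

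Let S be the source side of a minimum cut, and take a labeling satisfying (1). The left side of (1) is less than B, so every large cluster has the label of its parent. Consequently, for each small X, the core vertices of X and the parents of its pieces all have label ℓ(X).

Call an edge e owned by X *bad* if both of its endpoints have the label opposite to ℓ(X). An endpoint u of a bad edge lies in a piece Y, and e ∈ ∂Y. Since ℓ(u) ≠ ℓ(parent(Y)), some cluster W with u ∈ W ⊆ Y has a different label from its parent. Then e ∈ ∂W. By (1) there are at most B bad edges, so with probability at least 1/2 none of them is marked. In that case none is anchored.

Give z_X the label ℓ(X). Give a midpoint the common label of its endpoints if they agree, and the label of its owner otherwise. Step 3 then identifies only vertices with equal labels. Label the pendant terminals like s and t. The resulting cut contains one half of each edge of ∂S, and nothing else. ∎

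#### 3.1.2 Few edges matter inside a cluster

Among the minimum cuts separating T_X from z_X in G_X, let A_X be the smallest side containing T_X. It is the set reachable from T_X in the residual graph of any maximum flow. Let R_X be the set of edges owned by X whose midpoints lie in A_X.

**Theorem 3.2** *Let G′_X be obtained from G_X by identifying with z_X the midpoints of all edges owned by X that are not in R_X. Then G′_X is equivalent to G_X. Moreover, for some L = O(B²), the following hold with high probability:*

- *|R_X| ≤ L;*
- *some integral maximum flow from T_X to z_X sends nothing into T_X and uses at most L edges owned by X.*

The proof analyzes an augmenting path algorithm that crosses a piece in one move. Given a flow in G_X, call a pair of distinct ports (e, e′) a *step* if some piece Y has both as terminals and G_Y contains a residual path from e to e′.

```
Search(X)
  saturate the edges that join T_X directly to z_X
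  repeat:
    run breadth-first search from T_X along steps, inspecting the ports
      one at a time and stopping at the first anchored edge owned by X
    if such an edge was found
      augment along the search path to it
    else
      return the edges owned by X that this search reached
```

**Lemma 3.3** *Search(X) finds a maximum flow from T_X to z_X and returns R_X. Whether (e, e′) is a step through Y depends only on G_Y and on the vector x_Y that the flow induces on T_Y: it is one exactly when x_Y + 1_e − 1_{e′} is routable in G_Y.*

**Proof.** Augmenting along a residual path from e to e′ routes the stated vector. Conversely, if that vector is routable, the difference of the two flows is a unit residual flow from e to e′.

Let e_0, …, e_r be a search path, and realize each step by a simple residual path. Suppose the paths for steps i < j lie in the same piece and share a non-terminal vertex. Then (e_i, e_{j+1}) is a step, so e_{j+1} would have been discovered when e_i was scanned. This contradicts its being discovered from e_j. The paths therefore concatenate to an augmenting path.

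Any residual path from T_X breaks into steps until it reaches z_X. So when a search fails, the flow is maximum, and the ports reached are exactly those in A_X. ∎

**Lemma 3.4** *With high probability, Search(X) inspects at most L = O(B²) distinct edges owned by X.*

**Proof.** The networks G_Y do not depend on the marks of the edges owned by X. Reveal each of these marks when its edge is first inspected. It is present with probability 1/(2B), independently of the past. Each marked edge found causes an augmentation, and there are at most |T_X| ≤ 3B augmentations.

For a large constant c, the probability that cB² trials give at most 3B marks is exp(−Ω(cB)). This is n^{−Ω(c)}, since B ≥ log n. ∎

**Proof of Theorem 3.2.** The two size bounds follow from the lemmas, using the flow found by Search.

For equivalence, fix a bipartition of T_X. Let S be the side of a minimum cut for it that avoids z_X, and let c(·) denote cut values in G_X. The set S ∪ A_X contains T_X and avoids z_X, so c(S ∪ A_X) ≥ c(A_X). By submodularity, c(S ∩ A_X) ≤ c(S). The set S ∩ A_X contains the same terminals as S, and contains none of the vertices being identified. So the minimum cut value does not rise in G′_X. Identification cannot lower it either. ∎

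Call a piece *active* if it has a terminal in T_X ∪ R_X. In G′_X, the other pieces are attached at z_X alone and can be dropped. Define H_X recursively from G′_X by dropping them and replacing G_Y by H_Y for each active piece Y. By induction, **H_X is equivalent to G_X**.

### 3.2 Summary matrices

The network H_X may still be large, so we store a matrix in its place.

Let H be a network with at most 3B terminals. Replace each edge by two opposite arcs, and give each non-terminal vertex w a set of min{3B, deg w} *slots*. Form a digraph D(H) whose nodes are the arcs and the slots. It has a link from each arc to every slot of its head, and from each slot to every arc leaving its vertex.

Put a separate variable on each link, and let A be the weighted adjacency matrix. For terminals e and e′, let M(H)[e, e′] be the entry of (Id − A)^{−1} in the row of the arc leaving e and the column of the arc entering e′. As a power series, it is the sum of the weights of all walks between these two arcs.

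The next lemma is the standard linkage criterion [4, 20].

**Lemma 3.5** *Let I and O be sets of terminals with |I| = |O|. If M(H)[I, O] is nonsingular, then 1_I − 1_O is routable in H. If I and O are disjoint, the converse holds.*

**Proof.** By Jacobi's identity, det M(H)[I, O] · det(Id − A) is, up to sign, a complementary minor of Id − A. The terms of that minor correspond to node-disjoint systems in D(H) made of |I| paths from I to O and some cycles. Different systems give different monomials, so the minor is nonzero exactly when such paths exist.

Such paths give arc-disjoint walks in H, whose net flow routes 1_I − 1_O. Conversely, a routing gives at most 3B edge-disjoint simple paths. At most min{3B, deg w} of them visit w, so they can be given distinct slots. ∎

The *summary* M_X is M(H_X) evaluated at random elements of a finite field. The links inside each H_Y keep the values that were chosen for M_Y. All the determinants above have degree O(m + k). By the Schwartz–Zippel lemma, a field of size n^{O(1)} keeps any polynomial number of them nonzero with high probability, provided they are nonzero polynomials chosen independently of the random values.

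### 3.3 Computing a summary

```
Rebuild(X)
  Input: the summaries of the pieces of X
  R_X ← Search(X), using the summaries to find the steps
  assemble M_X from the summaries of the active pieces
```

**Theorem 3.6** *Given parent pointers, boundary lists and the summaries of the pieces of X, Rebuild(X) computes M_X in Õ(B⁵) time with high probability. This bound is independent of the size of X and of its number of pieces.*

**Proof.** *The search.* We store only the nonzero entries of the vectors x_Y. By Lemma 3.4 there are O(B²) of them. To find which piece contains an endpoint of a port, or that the endpoint lies in the core, we climb the hierarchy in O(h) time.

Write x_Y = 1_I − 1_O with I and O disjoint. Let M = M_Y and P = M[I, O]^{−1}. By Lemmas 3.3 and 3.5, each step test asks whether one minor of M is nonzero.

If x_Y(e) = 1 or x_Y(e′) = −1, there is no step. Otherwise e adds a row to M[I, O] or removes a column, and e′ adds a column or removes a row. By Cramer's rule and the Schur complement formula, the ratio of the new determinant to the old is, up to sign, the (e, e′) entry of the following matrix.

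| | e′ removes a row | e′ adds a column |
|---|---|---|
| **e removes a column** | P | P·M[I, ·] |
| **e adds a row** | M[·, O]·P | M − M[·, O]·P·M[I, ·] |

All steps from e through Y are thus read off one row, which takes O(B²) time once P is known. Computing P takes O(B²|I|) time, and the sizes |I| sum to O(B²). One breadth-first search therefore takes Õ(B⁴) time. There are at most 3B + 1 searches.

As long as all tests are answered correctly, their sequence does not depend on the random field elements. So they are all correct with high probability.

*The assembly.* Call the slots of z_X and of the midpoints in R_X *new*. There are at most 3B + 2|R_X| = O(B²) of them. Choose random values for their links. Splitting each walk in D(H_X) at its visits to new slots gives

$$M_X = M_0 + P_1(\mathrm{Id}-C)^{-1}P_2. \tag{2}$$

Here M_0, P_1, C and P_2 sum the walks with no new slot in their interior. These walks go, respectively, from terminal to terminal, terminal to new slot, new slot to new slot, and new slot to terminal.

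Such a walk either uses a single edge between a terminal and z_X, or crosses a single active piece Y. The contribution of Y is M_Y multiplied on each side by a matrix of link values, with all dimensions O(B). There are O(B²) active pieces, so forming the four matrices takes O(B⁵) time. Evaluating (2) takes O(B^{2ω}) = O(B⁵) time. The inverse exists with high probability, since det(Id − C) times the determinants det(Id − A) of the active pieces equals det(Id − A) for H_X. ∎

## 4 Applications to dynamic graphs

We use the expander hierarchy as a black box.

**Lemma 4.1** [9] *For an initially edgeless unit-capacity graph under edge insertions and deletions, a deterministic algorithm maintains a hierarchy of height O(log^{1/6} n) and quality n^{o(1)} in n^{o(1)} amortized time per update. It explicitly maintains the parent pointers and the graph obtained by contracting the clusters of each level.*

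The adjacency lists of these contracted graphs are the lists ∂X. If G is disconnected, we add a common root above its components.

We keep O(log n) independent copies of the marks and summaries. An edge draws its marks when it is inserted.

```
Update(e)
  update the hierarchy
  call a cluster dirty if it is new, if its list of children or of
    boundary edges changed, or if it has a dirty child
  in each copy, Rebuild the small dirty clusters from the bottom up

Query(s, t)
  in each copy:
    attach the pendant terminals
    Rebuild the small clusters containing s or t, from the bottom up
    compute the rank of M_V[terminals at s, terminals at t]
    restore the previous summaries
  return the smallest rank
```

**Proof of Theorem 1.1.** If X is not dirty, then its subtree and all boundary lists in that subtree are unchanged. This includes the lists at the leaves. Hence G_X and H_X are unchanged, and M_X is still valid.

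Each elementary change to the hierarchy makes O(h) clusters dirty. The amortized number of changes is n^{o(1)}, since they are made explicitly. Theorem 3.6 gives amortized update time B⁵n^{o(1)} = k⁵n^{o(1)}. A query makes O(h log n) calls to Rebuild.

First fix the sequence of operations in advance. The hierarchy is then independent of the marks. By Lemma 3.5, each rank computed by Query is, with high probability, the flow value in Theorem 3.1. So the smallest rank is min{v, k} with high probability.

To list a cut when v < k, we also maintain a spanning forest deterministically [11], stored in link-cut trees. Let S be the smallest source side of a minimum cut. A vertex u ≠ t lies in S exactly when inserting an edge ut raises the flow value, which we can test with O(1) operations. Binary search along the forest path from s to t finds an edge leaving S. Deleting that edge lowers the flow value by one. We repeat until the value is zero, and then reinsert the v deleted edges. They form a minimum cut, found with O(k log n) operations.

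Until an error occurs, every output is a deterministic function of the operations so far. An adaptive adversary therefore follows the same sequence that it would follow against an error-free structure. That sequence is independent of our random choices, so the bounds above apply to it. ∎

The dependence on k cannot be made subpolynomial under OMv. This follows from a standard reduction [19, 22]. Given a digraph with a arcs, replace each arc (u, w) by the undirected edges sw, wu and ut. An s–t cut with j outgoing arcs then has value a + 2j. So a bound of (kn)^{o(1)} in Theorem 1.1 would give subpolynomial dynamic reachability, contrary to [10].

When the only changes are a few temporary failures, the n^{o(1)} factor becomes polylogarithmic.

**Corollary 4.2** *An undirected unit-capacity graph can be preprocessed in Õ(m + nk⁵) time so that the following holds. Given s, t and a set F of at most k edges, the minimum of k and the s–t flow value in G − F is computed in Õ(k⁶) time, with high probability.*

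**Proof.** Use the static hierarchy of Lemma 5.1 below, with B = 2Qk. A cut of value less than k in G − F has value less than 2k in G. So Theorem 3.1 holds for G − F, with small clusters and labelings still defined in G. The rest of Section 3 does not use the quality of the hierarchy. A query rebuilds the O(kh) small clusters that contain s, t or an endpoint of an edge in F. ∎

## 5 Polylogarithmic depth

Clusters on one level can be processed together, and (2) can be evaluated in polylogarithmic depth. Only Search is sequential. We replace it by a procedure that gains a 1/O(Q) fraction of the missing flow in each round.

**Lemma 5.1** *In an undirected unit-capacity graph, each of the following takes Õ(m + n) work and polylogarithmic depth, with high probability.*

*(a) Computing a hierarchy of polylogarithmic height and quality* [1].

*(b) Given an integral demand routable with congestion Q, routing it integrally with congestion O(Q).*

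Part (b) is Sherman's minimum-congestion routing [23], as parallelized in [1], followed by Cohen's flow rounding [6].

In this section Q is polylogarithmic. We compute summaries over a field of size 2^{Θ(B)} and characteristic two, in which arithmetic and determinants take B^{O(1)} work and polylogarithmic depth. A summary has at most 2^{6B} minors. So with high probability Lemma 3.5 holds for *all* minors of all summaries, and we assume that it does.

### 5.1 Exact flows through few pieces

The *load* of a flow is the number of pairs (Y, e), with Y a piece and e ∈ T_Y, such that x_Y(e) ≠ 0.

**Lemma 5.2** *Consider a graph made of B^{O(1)} explicit edges and B^{O(1)} pieces given by their summaries, with designated sources and sinks. Among the integral flows that send nothing into a source and obey a given bound on the load, one of maximum value can be found with high probability in B^{O(1)} work and polylogarithmic depth. Inside a piece Y, the output specifies only x_Y.*

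**Proof.** Treat each piece as one node, joined by an edge to each of its ports. Replace edges by opposite arcs, and delete the arcs entering sources. Merge all sources and sinks into one ordinary node.

Let K be the matrix indexed by arcs that has, for each node, a block from its incoming arcs to its outgoing arcs. The block is M_Y for a piece, and is random for an ordinary node. Then

$$\det\big(\mathrm{Id}+K\,\mathrm{diag}(\tau)\big)=\sum_U \det K[U,U]\prod_{a\in U}\tau_a .$$

The coefficient of a set U is nonzero exactly when U selects a square nonsingular submatrix of every block. By Lemma 3.5, such a set gives a flow. Canceling opposite arcs can only reduce its load. Conversely, any fixed integral flow gives a set with a nonzero coefficient, with high probability.

Substitute τ_a = α^{i(a)}β^{j(a)}γ^{w(a)}. Here i(a) indicates that a leaves a source, j(a) indicates that a touches a piece, and w(a) is a random weight of size B^{O(1)}. Compute the determinant. Choose a term with the largest power of α among those with a permitted power of β.

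Fix any pair of powers of α and β. By the isolation lemma [21], the lightest set with these powers and a nonzero coefficient is unique, except with probability B^{−c}, for any desired constant c. A union bound covers all pairs. As in [21], we find the members of the chosen set by putting each τ_a to zero, in parallel, and checking whether its term disappears. We run O(log n) independent copies and keep the best valid flow. ∎

### 5.2 Finding the edges that matter

**Lemma 5.3** *Given G_X and the summaries of its pieces, R_X can be computed with high probability in polylogarithmic depth and Õ(|E(G_X)|) + B^{O(1)} work.*

**Proof.** Discard the terminals joined directly to z_X. Let φ ≤ 3B be the maximum flow value from T_X to z_X. By Theorem 3.2, we may assume that |R_X| ≤ L and that some flow f* of value φ has load at most 2L + 3B ≤ 3L.

Let Q′ = O(Q) be the congestion in Lemma 5.1(b). Put r = ⌈Q′ ln(6B)⌉ and p = 1/(10Lr). We grow a set 𝒴 of pieces, initially empty, and temporarily anchor some extra edges. Each of r rounds does the following.

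1. Let W be the union of the pieces outside 𝒴. Its *interface* consists of z_X and of those vertices of W that lie in T_X or are terminals of pieces in 𝒴. Compute a hierarchy for W and keep the subtree spanned by the interface. Give the tree edge above a cluster Z capacity min{|∂Z|, 4L}, with the boundary taken in W.
2. Replace W by this tree. Use Lemma 5.2 to find a flow g from T_X to z_X of maximum value among those of load at most 3L.
3. Let d be the demand that g routes through the tree. Route d in W integrally with congestion Q′. Split this routing into walks, by pairing incoming and outgoing units at each vertex and list ranking. Discard the closed walks.
4. Anchor each edge owned by X independently with probability p. From each walk, remove the part between its first and last visits to z_X. Add to 𝒴 all pieces used by what remains.

*The extra anchors.* With probability at least 1 − Lrp = 9/10, no edge of R_X is ever anchored. Assume this. Then A_X remains a cut of value φ, and every minimum cut after anchoring was also a minimum cut before. So φ and A_X are unchanged.

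*Size.* An interface vertex other than z_X has degree one in W, so its demand is at most 1 in absolute value. The demand is nonzero only if the vertex is in T_X or contributes to the load. Hence the sum of |d(u)| over u ≠ z_X is at most 3B + 3L ≤ 4L, and step 3 gives at most 4L walks.

The anchors in step 4 are drawn after these walks are fixed. So with high probability each shortened walk meets O(p^{−1} log n) distinct ports. Each port other than z_X lies in at most two pieces. Therefore |𝒴| = B^{O(1)} throughout, and the tree in step 1 also has size B^{O(1)}.

*Progress.* The part of f* in W routes a demand on the interface. Its net amount across any cluster Z is at most |∂Z|, and is at most 4L by the count above. So that demand is routable in the tree, and g has value at least φ. In turn, d is routable in W with congestion Q, which justifies step 3.

Replace the tree part of g by the shortened walks. Removing a closed walk at z_X does not affect conservation, so this gives a flow g′ of value at least φ. It has congestion 1 on the old pieces of 𝒴 and at most Q′ on the new ones.

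Let f be a maximum flow that uses only the old pieces. Then (1 − 1/Q′)f + g′/Q′ is feasible in the enlarged set. Thus the gap between φ and the maximum flow through 𝒴 shrinks by a factor 1 − 1/Q′ in each round. After r rounds it is at most 1/2. Being an integer, it is zero.

*Output.* Use Lemma 5.2 to find a maximum flow through 𝒴. It is maximum in the whole network. The pieces outside 𝒴 carry no flow, so for residual reachability their union can be replaced by its connected components, as in [13]. The steps through pieces in 𝒴 are given by minors of their summaries. A transitive closure on B^{O(1)} ports and components now shows which of them are reachable from T_X. This determines R_X.

One trial succeeds with probability at least 3/4. (If W is very small, pad it with isolated vertices so that each call to Lemma 5.1 fails with probability at most B^{−3}.) Take the majority over O(log n) independent trials. ∎

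**Proof of Theorem 1.2.** Compute a hierarchy by Lemma 5.1. For a given k and marking, attach the pendant terminals and build all the networks G_X. Their total size is O((m + k)h). Compute the summaries from the bottom up, using Lemma 5.3 and (2). There are O(nh) clusters, so this takes polylogarithmic depth and Õ(m + nk^{O(1)}) work.

Try k = 2, 4, 8, …, with O(log n) markings each, until some marking gives a flow value below k. By Theorem 3.1, with high probability this happens at some k ≤ 2v, and the smallest value found is v. Keep a marking that attains it.

We extract the cut from the top down. Given a bipartition of T_X, apply Lemma 5.2 to the active pieces of G′_X to get a maximum flow across it. Residual reachability gives the sides of z_X and of R_X in a minimum cut of G′_X. By Theorem 3.2, this is also a minimum cut of G_X. These sides induce a bipartition of T_Y for every piece Y, and any choice of minimum cuts for those bipartitions completes the cut. Recurse in all pieces at once.

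The result is a cut of value v < k in G_V. It cannot cut all k pendant edges at s or at t, so s and t lie with their own terminals. Giving each vertex of G the side of its center yields an s–t cut of value at most v. ∎

## 6 Extensions to graphs with capacities

An edge of integer capacity u can be replaced by min{u, k} parallel unit edges. This preserves min{v, k} for every pair, and it preserves every cut of value less than k. One update becomes at most k unit updates, and the number of edges grows by a factor of at most k.

**Corollary 6.1** *For undirected graphs with positive integer capacities, Theorem 1.1 holds with amortized update time k⁶n^{o(1)}, and Theorem 1.2 holds with work Õ(mv + nv^{O(1)}).*

## 7 Conclusion

In undirected graphs, exact s–t cuts of value up to k can be maintained with an overhead polynomial in k and subpolynomial in n. They can be found in polylogarithmic depth with near-linear work, apart from an additive nk^{O(1)} term. Under OMv, the dynamic result has no directed analogue even for k = 1.

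Several questions remain. We have no reason to think that the exponent 5 is optimal, and our bound does not improve on augmenting paths when k is close to n. The factor n^{o(1)} comes from Lemma 4.1, so an explicit dynamic hierarchy with polylogarithmic parameters would give Õ(k⁵) time. A deterministic algorithm would need substitutes for both the marks and the random summaries. Finally, we would like to obtain the same bounds for vertex connectivity.
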